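# Optimal truncations of a Haar unitary matrix: sharp thresholds for the rightmost eigenvalue and the spectral radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the rightmost eigenvalue of a truncated unitary matrix can be moved by choosing the truncation. Let $U$ be an $m\times m$ Haar unitary matrix, and delete $q$ rows and the corresponding columns in an arbitrary orthonormal basis, which may depend on $U$. For fixed $q$, the largest attainable gap between $1$ and the real parts of the eigenvalues has order $m^{-1-1/(2q(q+2)+1)}$ in probability. This is the order obtained by deleting $q(q+2)$ rows and columns in a fixed basis. For growing $q$ there are two thresholds, each sharp to first order with probability tending to one. The largest real part can be kept away from $1$ once $q$ passes $\frac2\pi\log m$. The spectral radius stays polynomially close to $1$ below $\log_2m$, and above this threshold some truncation is nilpotent.

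**Keywords:** Truncated unitary matrices; rightmost eigenvalue; nilpotent compression; characteristic polynomial; sharp threshold.

**Mathematics Subject Classification (2020):** 60B20, 15A29, 47A20.

## 1. Introduction

The eigenvalue density of a corner of a Haar unitary matrix was found by Życzkowski and Sommers [18]. The limit laws of the spectral radius are due to Jiang and Qi [9], Gui and Qi [8], and Miao and Qi [15]. Recently, Ma and Meng [13] obtained the limit law of the largest real part $R$ for every number $q$ of deleted rows and columns. For an $m\times m$ unitary matrix, their theorem gives, in probability,
$$
1-R\asymp m^{-1-\frac1{2q+1}}\quad(q\text{ fixed}),\qquad 1-R\asymp\frac{\log m}{m}\quad(q\asymp\log m).\tag{1.1}
$$
A gap of constant size requires $q\asymp m$.

In these works the deleted subspace is independent of the matrix. We ask how much (1.1) can be improved when it is chosen in the best possible way.

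Let $U$ be Haar distributed on the unitary group of size $m$, and let $1\le q<m$. A *truncation of codimension $q$* is an operator $T=P_VU|_V$, where $V\subset\mathbb C^m$ is any subspace of dimension $n=m-q$ and $P_V$ is the orthogonal projection onto it. Equivalently, $T$ is the upper-left $n\times n$ block of a unitary conjugate of $U$. With $Z_1,\dots,Z_n$ the eigenvalues of $T$, set
$$
R_q^*=\min_V\max_{i}\Re Z_i,\qquad \rho_q^*=\min_V\max_i|Z_i|.
$$

For $q=1$, the possible truncations of a given unitary matrix are described by Blaschke products [4, 7, 14]. Scalar truncations are the subject of higher-rank numerical ranges [3], and $T=0$ requires $q\ge m/2$. Extreme eigenvalues over coordinate subspaces have been studied for Hermitian models; see [6]. We know of no earlier asymptotic result for $R_q^*$ or $\rho_q^*$.

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there is $c>0$ such that the following hold with probability tending to one as $m\to\infty$.*

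- *If $q\ge(1+\varepsilon)\frac2\pi\log m$, then $R_q^*\le1-c$.*
- *If $q\le(1-\varepsilon)\frac2\pi\log m$, then $R_q^*\ge1-m^{-c}$.*

*Moreover, let $q$ be fixed, and put $\alpha=q(q+2)$ and $\delta_m=m^{-1-1/(2\alpha+1)}$. There are $c_q,C_q>0$ such that, for every fixed $x>0$,*
$$
1-C_qx^{\alpha+\frac12}-o(1)\le\mathbb P(1-R_q^*>x\delta_m)\le\exp\bigl(-c_qx^{\alpha+\frac12}\bigr)+o(1).\tag{1.2}
$$

The spectral radius has a different threshold.

**Theorem 2.** *For each $\varepsilon\in(0,1)$ there is $c>0$ such that the following hold with probability tending to one as $m\to\infty$.*

- *If $q\ge(1+\varepsilon)\log_2m$, then $\rho_q^*=0$: some truncation of codimension $q$ is nilpotent.*
- *If $q\le(1-\varepsilon)\log_2m$, then $\rho_q^*\ge1-m^{-c}$.*

**Remark 1.1.** By (1.2), optimizing the subspace replaces $q$ by $q(q+2)$ in the first exponent of (1.1), and no choice does better. For $q=1$, the gap improves from order $m^{-4/3}$ to order $m^{-8/7}$.

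**Remark 1.2.** Regard the deleted subspace as $q$ open channels of a chaotic cavity. Theorem 2 says that $(1+o(1))\log_2m$ well-placed channels are necessary and sufficient for every state to escape completely in finite time.

**Remark 1.3.** Both thresholds come from the extreme values of $\log\det(I-zU)$, whose size was determined by Arguin, Belius and Bourgade [1] and refined in [2]. We need a local version of their lower bound and prove it in Section 4.

Throughout, $L=\log m$, and $\|\cdot\|$ applied to a function is the supremum norm on the unit circle. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$. "With high probability" means with probability tending to one. An expression such as $z^d\bar p$ denotes the polynomial that takes these values on $|z|=1$.

Section 2 reduces the problem to polynomials and collects preliminary estimates. Sections 3, 4 and 5 treat $q$ above the thresholds, $q$ below the thresholds, and fixed $q$, respectively.

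## 2. Reduction to characteristic polynomials and preliminary estimates

### 2.1. Reduction to characteristic polynomials

For a contraction $T$, put $p_T(z)=\det(I-zT)$. Logarithms are analytic in the open unit disk $\mathbb D$ and vanish at $0$. We write the eigenvalues of $U$ as $e^{-i\theta_j}$, so that $p_U$ vanishes at $e^{i\theta_j}$, and we call the $\theta_j$ the *angles*. They are almost surely distinct.

Restricting a truncation to an invariant hyperplane shows that $R_q^*$ and $\rho_q^*$ are nonincreasing in $q$.

**Lemma 2.1.** *Let $T$ be a truncation of codimension $q$ of a unitary matrix $U$. Then $\Lambda=\log p_U-\log p_T$ satisfies*
$$
\Re\Lambda\le q\log2,\qquad|\Im\Lambda|\le\frac{\pi q}2\qquad\text{in }\mathbb D.
$$

*Proof.* Write $U$ in blocks, with $U_{11}=T$. The Schur complement formula gives $p_U/p_T=\det(I_q-\Sigma)$, where
$$
\Sigma(z)=zU_{22}+z^2U_{21}(I-zT)^{-1}U_{12}.
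$$
For $y\in\mathbb C^q$, let $x=z(I-zT)^{-1}U_{12}y$. Then $zU(x\oplus y)=x\oplus\Sigma y$, so $|\Sigma y|\le|z||y|$. Hence $\Lambda=\operatorname{Tr}\log(I_q-\Sigma)$ is a sum of $q$ numbers $\log(1-s)$ with $|s|<1$. ∎

Call a polynomial $p$ *stable* if $p(0)=1$ and $p$ has no zero in $\overline{\mathbb D}$. For a positive integer $\nu\ge\deg p$, consider the subspace
$$
\mathcal K(p,\nu)=\{g/p:\deg g<\nu\}
$$
of the Hardy space $H^2$. Let $M(p,\nu)$ be the restriction to this subspace of the backward shift $\mathsf Su=(u-u(0))/z$. On numerators it acts by the companion matrix $g\mapsto(g-g(0)p)/z$, so $\det(I-zM(p,\nu))=p$.

Parts (i) and (ii) of the next lemma are classical facts about model spaces; see [4, 14].

**Lemma 2.2.** *Let $p,p_1,p_2,\Phi$ be stable.*

(i) *$M(p_1p_2,\nu_1+\nu_2)$ is unitarily equivalent to a block triangular matrix with diagonal blocks $M(p_1,\nu_1)$ and $M(p_2,\nu_2)$.*

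(ii) *Let $U_0$ be a $d\times d$ unitary matrix, $d\ge2$, with $p_{U_0}=\Phi+\omega z^d\bar\Phi$, where $|\omega|=1$ and $\deg\Phi<d$. Then $M(\Phi,d-1)$ is unitarily equivalent to a truncation of $U_0$.*

(iii) *Let $G$ be a polynomial with $G(0)=1$, $\deg G<\nu$, and $\Re(G/p)\ge\frac12$ on the circle. Then $M(p,\nu)$ has a truncation $T$ of codimension one with $p_T=G$.*

*Proof.* (i) The function $B_1=z^{\nu_1}\bar p_1/p_1$ is inner, and $\mathcal K(p_1,\nu_1)=H^2\ominus B_1H^2$. Thus
$$
\mathcal K(p_1p_2,\nu_1+\nu_2)=\mathcal K(p_1,\nu_1)\oplus B_1\mathcal K(p_2,\nu_2).
$$
The assertion follows from $\mathsf S(B_1u)=B_1\mathsf Su+u(0)\mathsf SB_1$ and $\mathsf SB_1\in\mathcal K(p_1,\nu_1)$.

(ii) On $\mathcal K(\Phi,d)$, the shift kills the constants and maps their orthogonal complement isometrically onto $\mathcal K(\Phi,d-1)$. The unit vector $B=z^{d-1}\bar\Phi/\Phi$ is orthogonal to the latter space. Therefore $u\mapsto\mathsf Su-\omega u(0)B$ is unitary and has $M(\Phi,d-1)$ as a truncation. On numerators it is $g\mapsto(g-g(0)p_{U_0})/z$. It thus has the same eigenvalues as $U_0$, and the two are unitarily equivalent.

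(iii) The trigonometric polynomial $2\Re(G\bar p)-|p|^2$ is nonnegative. Its coefficients at frequencies $\pm\nu$ cancel. By the Fejér–Riesz theorem it equals $|g|^2$ with $\deg g<\nu$. Then $u=g/p$ satisfies $|u|^2=2\Re(G/p)-1$, so it is a unit vector.

Let $T$ be the truncation to $u^\perp$. By Cramer's rule,
$$
\frac{p_T(z)}{p(z)}=\sum_{j\ge0}z^j\langle\mathsf S^ju,u\rangle=\sum_{j\ge0}z^j\,\widehat{|u|^2}(j).
$$
This function equals $1$ at the origin and has real part $(1+|u|^2)/2$ on the circle. Hence it equals $G/p$. ∎

### 2.2. Outline of the proof

For the lower bounds, a spectral gap forces $\log p_T$ to vary slowly. It then cannot follow the local extremes of $\log p_U$ as closely as Lemma 2.1 requires.

For the upper bounds, we construct a stable polynomial $p$ such that $p^Q$ matches the low frequencies of $p_U$, with $Q\asymp L$. We divide the eigenvalues of $U$ into classes whose polynomials are close to $p^l+\omega z^d\bar p^l$, where $l$ is a large constant. From each class we extract $l$ copies of a model operator for $p$, at the price of two dimensions. One further deletion in each copy replaces $p$ by a polynomial $G$ of our choice. Taking $G=1$ gives a nilpotent truncation.

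### 2.3. Preliminary estimates

Let $\Pi_d$ be the Fourier multiplier $j\mapsto\varpi(j/d)$, where
$$
\varpi(x)=2(1-\tfrac32|x|)_+-(1-3|x|)_+.
$$
It fixes the frequencies $|j|\le d/3$ and removes those with $|j|\ge2d/3$. Triangular multipliers are positive definite, so $\|\Pi_dg\|\le3\|g\|$. Also, $\varpi(x)+\varpi(1-x)=1$ on $[0,1]$.

The following lemma turns an approximate identity into an exact truncation.

**Lemma 2.3.** *Let $p,\tilde p,G$ be polynomials of degree less than $\nu$, with $p$ stable, $G(0)=1$, and $\Re(G/p)\ge\frac12$ on the circle. For an integer $l\ge0$, put $D=p^l$ and $\tilde D=\tilde p^l$. Assume that*
$$
\|D\|,\|\tilde D\|\le A,\qquad\|1-D\tilde D\|\le\tfrac1{12},\qquad d\ge10\max(1,l\nu).
$$
*Let $U_0$ be a $d\times d$ unitary matrix such that, for some $|\omega'|=1$,*
$$
\|p_{U_0}-D-\omega'z^d\bar D\|\le\frac1{12A(1+A)}.\tag{2.1}
$$
*Then $U_0$ has a truncation $T$ of codimension $l+2$ with $p_T=G^l$.*

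*Proof.* Let $\omega$ be the leading coefficient of $p_{U_0}$, and write $g^\#=\omega z^d\bar g$. Then $p_{U_0}^\#=p_{U_0}$. Comparing leading coefficients shows that $|\omega-\omega'|$ is at most the right-hand side of (2.1). Thus $E=p_{U_0}-D-D^\#$ satisfies
$$
E^\#=E,\qquad E(0)=0,\qquad\|E\|\le\frac1{12A}.
$$
The symmetry of $\varpi$ gives $E=\Pi_dE+(\Pi_dE)^\#$.

Set $w_1=\tilde D\,\Pi_dE$. Then $w_1(0)=0$, $\deg w_1\le4d/5$, and $\|w_1\|\le3A\|E\|$. The new remainder $E'=E-Dw_1-(Dw_1)^\#$ is fixed by $\#$ and vanishes at $0$. Moreover,
$$
\|E'\|\le2\|1-D\tilde D\|\,\|\Pi_dE\|\le\tfrac12\|E\|.
$$
Iterating and summing, we obtain
$$
p_{U_0}=\Phi+\Phi^\#,\qquad\Phi=p^l(1+w),
$$
where $w(0)=0$, $\deg w\le4d/5$, and $\|w\|\le\frac12$.

By Lemma 2.2(i) and (ii), $U_0$ has a block triangular truncation of codimension one. Its diagonal blocks are $l$ copies of $M(p,\nu)$ and one copy of $M(1+w,d-1-l\nu)$. Apply Lemma 2.2(iii) to the first $l$ blocks with the polynomial $G$. Apply it to the last block with the polynomial $1$, which is allowed because $\Re\frac1{1+w}\ge\frac12$. These truncations preserve the block triangular form. ∎

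Condition (2.1) will be checked by comparing zeros.

**Lemma 2.4.** *Let $d\ge2$, and let $\tau_1<\dots<\tau_d<\tau_1+2\pi$ have cyclic gaps at least $\pi/d$. Suppose that real numbers $\phi_i$ satisfy*
$$
\Bigl|\sum_{i\le j}(\phi_i-\tau_i)\Bigr|\le\frac\delta d\qquad(1\le j\le d),
$$
*where $\delta\le1$. Put $P_\phi=\prod_j(1-ze^{-i\phi_j})$, and define $P_\tau$ similarly. Then $\|P_\phi-P_\tau\|\le C\delta\|P_\tau\|$ with an absolute constant $C$.*

*Proof.* Fix $|z|=1-1/d$ and let $\ell(t)=\log(1-ze^{-it})$. Then $|\ell'|\le d$ and
$$
|\ell''(t)|\lesssim\bigl(d^{-2}+\operatorname{dist}(t,\arg z+2\pi\mathbb Z)^2\bigr)^{-1}.
$$
Summation by parts gives
$$
\Bigl|\sum_j\ell'(\tau_j)(\phi_j-\tau_j)\Bigr|\le\frac\delta d\Bigl(d+\int_0^{2\pi}|\ell''|\Bigr)\lesssim\delta.
$$
Since $|\phi_j-\tau_j|\le2\delta/d$ and the $\tau_j$ are separated, the second-order Taylor remainders sum to $O(\delta^2)$. Hence $P_\phi/P_\tau=1+O(\delta)$ on $|z|=1-1/d$. Passing to the unit circle multiplies the maximum of a polynomial of degree at most $d$ by at most $(1-1/d)^{-d}\le4$. ∎

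We now turn to the Haar matrix. Set
$$
f=\lfloor m/L^{5/4}\rfloor,\qquad h(z)=-\sum_{j=1}^f\frac{\operatorname{Tr}U^j}{j}z^j.
$$

**Lemma 2.5.** *Fix $\varepsilon,\gamma>0$.*

(i) *Let $Y=\sum_{1\le j\le m^\gamma}a_j\operatorname{Tr}(U^j)z^j$ with deterministic $a_j$, and let $\sigma^2=\sum j|a_j|^2$. With high probability, $\|Y\|\le(1+\varepsilon)\sigma\sqrt{\gamma L}$.*

(ii) *With high probability,*
$$
\|h\|\le(1+\tfrac\varepsilon4)L,\qquad\max_{|z|\le1/2}|h|\lesssim\sqrt L,\qquad\|\Im(\log p_U-h)\|\lesssim\sqrt{L\log L}.\tag{2.2}
$$

*Proof.* For a real trigonometric polynomial $g$ of mean zero,
$$
\mathbb E\exp\sum_jg(\theta_j)\le\exp\sum_{j\ge1}j|\hat g(j)|^2.
$$
Indeed, the Toeplitz determinants in the strong Szegő theorem increase to their limit; see [10] and [16, Chapter 6]. Hence $\mathbb P(\Re(\omega Y(z))>x)\le e^{-x^2/\sigma^2}$ for $|z|=|\omega|=1$ and $x>0$.

By Bernstein's inequality, $O(m^\gamma)$ pairs $(z,\omega)$ determine $\|Y\|$ up to any prescribed factor greater than one. A union bound proves (i), and with it the first two bounds in (2.2).

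The sawtooth $\Im\log(1-e^{it})$ has a trigonometric majorant and minorant of degree $m$, each at $L^1$-distance $O(1/m)$ from it [17]. Their Fourier coefficients therefore differ from those of the sawtooth by $O(1/m)$. Summing over the angles bounds $\Im(\log p_U-h)$ above and below by expressions $O(1)+\Re Y$, where
$$
\sigma^2\lesssim1+\sum_{f<j\le m}\frac1j\lesssim\log L.
$$
Part (i) gives the last bound. ∎

We also use the classical inequality of Bohr. If a bounded $2\pi$-periodic function $g$ has no frequency in $(-a,a)$, then
$$
\sup_\theta\Bigl|\int_0^\theta g\Bigr|\lesssim\frac{\|g\|}{a}.\tag{2.3}
$$

## 3. The regime $q\ge(1+\varepsilon)\kappa\log m$

Here $\kappa=2/\pi$ for Theorem 1 and $\kappa=1/\log2$ for Theorem 2. We work on the event (2.2). The argument is then deterministic, and all error terms are uniform on that event.

Fix an integer $l\ge1$ with $(1+\varepsilon/2)(1+2/l)<1+\varepsilon$. Fix also an integer $K\ge32$, to be chosen in terms of $l$. Put
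$$
b=\Bigl\lceil\frac{(1+\varepsilon/2)\kappa L}{Kl}\Bigr\rceil,\qquad k=Kb,\qquad Q=kl.
$$
Then $b\asymp L$, and for large $m$,
$$
Q+2k+2\le(1+\varepsilon)\kappa L,\qquad\|h/Q\|\le\beta:=\frac{1+\varepsilon/4}{(1+\varepsilon/2)\kappa}<\frac1\kappa\le\frac\pi2.\tag{3.1}
$$

Call a $2\pi$-periodic function $g$ *negligible* if it has mean zero, $\|g\|=o(L)$, and $\sup_\theta|\int_0^\theta g|=o(L^2/m)$.

**Lemma 3.1.** *There are stable polynomials $p,\tilde p$ of degree $o(m/L)$ such that*
$$
\|p-e^{h/Q}\|+\|\tilde p-e^{-h/Q}\|=o(1/L)
$$
*and $\Im(\log p_U-Q\log p)$ is negligible.*

*Proof.* Let $s=\lceil L^{1/10}\rceil$, $p=\Pi_{3sf}e^{h/Q}$ and $\tilde p=\Pi_{3sf}e^{-h/Q}$. The degrees are at most $2sf=o(m/L)$. The multiplier fixes $\sum_{i\le s}(\pm h/Q)^i/i!$, so each approximation error is at most $4\sum_{i>s}2^i/i!=o(1/L)$. In particular, both polynomials are stable.

The Taylor coefficients of $Q\log p$, $h$ and $\log p_U$ agree through degree $f$. Thus $\Im(\log p_U-Q\log p)$ has no frequency in $[-f,f]$. By (2.2), its norm is $O(\sqrt{L\log L})$. By (2.3), its primitive is $O(L^{7/4}\sqrt{\log L}/m)$. ∎

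For large $m$, both $|p|$ and $|\tilde p|$ lie in $[1/5,5]$ on the closed disk. Bernstein's inequality then gives
$$
Q\,\frac{d}{d\theta}\arg p(e^{i\theta})=o(m).\tag{3.2}
$$
The *polynomial of a class* of angles is $\prod(1-ze^{-i\phi})$, where $\phi$ runs over the class.

**Lemma 3.2.** *For large $m$, the angles can be divided into one class of size $d_0$ and $k$ classes of size $d$, where $d_0\asymp d\asymp m/L$, with the following properties.*

(i) *The polynomial $P$ of the first class satisfies $\|P-(1-z^{d_0})\|=o(1)$.*

(ii) *The polynomial $P$ of each other class satisfies $\|P-p^l-\omega'z^d\bar p^l\|\le C5^l/K$ for some $|\omega'|=1$. The constant $C$ is absolute.*

*Proof.* Up to an additive constant, the counting function of the periodically extended angles is
$$
\frac{m\theta}{2\pi}-\frac1\pi\Im\log p_U(e^{i\theta}).
$$
Lemma 3.1 and (3.2) therefore show that consecutive angles are $o(L/m)$ apart.

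*Step 1: the first class.* Choose $d_0\equiv m\pmod k$ in $[m/k,m/k+k)$. For $j=1,\dots,d_0$ in turn, let $\phi_j$ be an angle nearest to
$$
\frac{2\pi j}{d_0}-\sum_{i<j}\Bigl(\phi_i-\frac{2\pi i}{d_0}\Bigr).
$$
This is the error feedback rule of sigma–delta quantization. It makes all partial sums of $\phi_j-2\pi j/d_0$ of size $o(1/d_0)$. The $\phi_j$ are thus distinct modulo $2\pi$, and Lemma 2.4 proves (i).

Suitably normalized, the counting function of this class differs from $\lfloor d_0\theta/2\pi\rfloor$ by a bounded function whose integrals over subintervals of a period are $o(1/d_0)$. After subtracting $d_0\theta/2\pi$ and the mean, it is $O(1)$ with primitive $O(1/d_0)$. It is therefore negligible.

There remain $m'=m-d_0=kd$ angles. Relabel their periodic extension increasingly as $(\theta_j)_{j\in\mathbb Z}$, and put $N(\theta)=\max\{j:\theta_j\le\theta\}$. For a suitable constant $c_*$, the function
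$$
\psi(\theta)=\frac{m'\theta}{2\pi}-\frac Q\pi\arg p(e^{i\theta})+c_*
$$
satisfies
$$
N-\psi\text{ is negligible},\qquad\psi'=(1+o(1))\frac{m'}{2\pi}.\tag{3.3}
$$

*Step 2: target positions.* Let $\tau_t=\psi^{-1}(b(t-\frac12))$, so that $\tau_{t+Kd}=\tau_t+2\pi$. The function $\Theta=e^{2\pi i\psi/k}$ is a unimodular multiple of $z^d\bar p^l/p^l$. Hence, for each $a\in\{1,\dots,K\}$, there is $|\omega_a|=1$ with
$$
\prod_{j=0}^{d-1}(1-ze^{-i\tau_{a+Kj}})=p^l+\omega_az^d\bar p^l.\tag{3.4}
$$
The gaps between these zeros are $(1+o(1))2\pi/d$.

Call the angles $\theta_j$ with $b(t-1)<j\le bt$ the $t$-th *block*. Define
$$
E_t=\sum_{s=1}^t\ \sum_{b(s-1)<j\le bs}(\theta_j-\tau_s).
$$
We claim that
$$
E_t=o(L^2/m)\quad(0\le t\le Kd),\qquad E_{Kd}=0.\tag{3.5}
$$

Let $N_0=bt$ on $[\tau_t,\tau_{t+1})$, and let $v=\psi-N_0$. Then $v$ is a centered $b$-periodic sawtooth function of $\psi$, and $v^2$ is Lipschitz. Both $v$ and $v^2-b^2/12$ are $L^2$-convergent series in the nonzero powers of $\Theta^K$. Now $\Theta$ extends analytically to the disk with a zero of order at least $d/2$ at the origin. So neither function has a frequency in $(-d/2,d/2)$. The same is then true of
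$$
v-\frac\pi{m'}(v^2)'=v\Bigl(1-\frac{2\pi\psi'}{m'}\Bigr)=o(b).
$$
By (2.3) and (3.3),
$$
\int_{\theta_0}^{\theta}(N-N_0)=\frac\pi{m'}\bigl(v(\theta)^2-v(\theta_0)^2\bigr)+o(L^2/m).
$$

By (3.3), $\theta_{bt}\in(\tau_t,\tau_{t+1})$ and $v(\theta_{bt})=o(b)$. At $\theta=\theta_{bt}$ the integral equals $-E_t$, which gives the first part of (3.5). The second holds because $N-\psi$ and $v$ have mean zero.

*Step 3: balancing the blocks.* From now on, measure angles in units of $2\pi/m'$. Then $E_t=o(b^2)$, and $\theta_i-\theta_j=i-j+o(b)$ for $|i-j|\le2b$.

For $0\le j\le b/2$, exchange the last $j$ angles of block $t$ with the first $j$ angles of block $t+1$. This raises the sum of the former block, and lowers that of the latter, by
$$
W_t(j)=\sum_{i=1}^j(\theta_{bt+i}-\theta_{bt+1-i}).
$$
The function $W_t$ increases from $0$ to $(1+o(1))b^2/4$ in steps of at most $2b$. We can therefore choose $j_1,\dots,j_{Kd}$ successively so that the numbers $e_t=W_t(j_t)-b^2/8+E_t$ satisfy
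$$
\Bigl|\sum_{1\le s\le t,\ s\equiv t\ (\mathrm{mod}\ K)}e_s\Bigr|\le b\qquad(1\le t\le Kd).
$$

Extend these choices periodically and perform all the exchanges, which involve disjoint sets of angles. Every angle in the new block $t$ lies within $2b$ of $\tau_t$. The deviations from $\tau_t$ in this block sum to
$$
E_t-E_{t-1}+W_t(j_t)-W_{t-1}(j_{t-1})=e_t-e_{t-1}.
$$
Since $|e_0|=|e_{Kd}|\le2b$, the partial sums of these totals along $t=a,a+K,\dots,a+K(d-1)$ are at most $4b$ in absolute value.

*Step 4: forming the classes.* Fix $a\in\{1,\dots,K\}$. Process the blocks $a,a+K,\dots,a+K(d-1)$ in order, giving one angle from each block to each of $b$ classes. For each class, record the running sum of its deviations from the targets. Assign the new deviations in the order opposite to that of the running sums.

For any two classes, the difference of their running sums and the difference of their new deviations have opposite signs. By induction, the running sums differ by at most $4b$. By Step 3, their average is at most $4$ in absolute value. Each running sum is therefore at most $5b$ in absolute value, which is $10\pi/(Kd)$ in the original units.

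Lemma 2.4 with $\delta=10\pi/K$, together with (3.4), proves (ii) for all $Kb=k$ classes. ∎

**Lemma 3.3.** *Let $K$ be sufficiently large in terms of $l$. Let $G$ be a polynomial of degree $o(m/L)$, with $G(0)=1$ and $\Re(G/p)\ge\frac12$ on the circle. For large $m$, the matrix $U$ has a truncation $T$ of codimension $Q+2k+2$ with $p_T=G^Q$.*

*Proof.* Put $A=5^l$, and choose $K$ so that the bound in Lemma 3.2(ii) implies (2.1). The classes decompose $U$ into an orthogonal sum of unitary matrices. Apply Lemma 2.3 to the first summand with exponent $0$, and to the other $k$ summands with exponent $l$. Its remaining hypotheses follow from Lemma 3.1. The total codimension is $2+k(l+2)$. ∎

### 3.1. Proof of Theorem 2 for $q\ge(1+\varepsilon)\log_2m$

Here $\beta<\log2$, so $\|p-1\|\le e^\beta-1+o(1)<1$. This gives $\Re(1/p)>\frac12$ on the circle. Lemma 3.3 with $G=1$ produces a nilpotent truncation. The assertion follows from (3.1) and monotonicity in $q$. ∎

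### 3.2. Proof of Theorem 1 for $q\ge(1+\varepsilon)\frac2\pi\log m$

Here $\beta<\pi/2$, so $\Re(1/p)\ge c_0:=\frac16\cos\beta$ on the circle. We construct an admissible $G$ with no zero near $1$.

Fix an integer $J$ with $(J+3)/4\ge2/c_0$, and let
$$
F(z)=1+\frac12\sum_{j=1}^J\Bigl(1-\frac jJ\Bigr)z^j.
$$
Then $F(1)\ge2/c_0$, and positivity of the Fejér kernel gives $\Re F\ge\frac34$ on the circle.

Fix an arc about $1$ on which $|F-F(1)|\le\frac15$. Let $\chi$ be a smooth function on the circle with values in $[0,1]$, equal to $1$ outside this arc and to $0$ near $1$. The number $\chi+(1-\chi)/p$ has real part at least $c_0$ and modulus at most $5$. Considering the arc and its complement separately, we get
$$
\Re\Bigl[F\Bigl(\chi+\frac{1-\chi}p\Bigr)\Bigr]\ge\frac34\qquad\text{on the circle}.\tag{3.6}
$$

Let $\chi_j$ be the convolution of $\chi$ with the probability density proportional to $\cos^{2j-2}(t/2)$. It is a Laurent polynomial of degree at most $j-1$, and $\|\chi_j-\chi\|\lesssim1/j$. Write $F(p-1)=\sum_{j\ge1}y_jz^j$, and define
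$$
G=F+\sum_{j\ge1}y_jz^j\chi_j.
$$
This is a polynomial of degree $o(m/L)$ with $G(0)=1$.

By Parseval's identity, $\sum|y_j|^2=O(1)$. By (2.2), $p\to1$ uniformly on $|z|\le\frac12$, so $y_j\to0$ for each fixed $j$. Hence $\sum|y_j|/j=o(1)$, and $G=F+\chi F(p-1)+o(1)$ on the circle. By (3.6), $\Re(G/p)\ge\frac12$ for large $m$.

Next,
$$
|\chi_j(z)|\lesssim\sqrt j\max_{e^{it}\in\operatorname{supp}\chi}\Bigl|\frac{2+ze^{-it}+z^{-1}e^{it}}4\Bigr|^{j-1}.
$$
At $z=1$ the base of this power is bounded away from $1$. Thus $z^j\chi_j(z)$ decays exponentially in $j$, uniformly in a fixed disk about $1$. In that disk $G=F+o(1)$, so $G$ has no zero in a fixed neighbourhood of $1$.

The nonzero eigenvalues of the truncation in Lemma 3.3 are reciprocals of zeros of $G$. So $|1-Z_i|\ge c_1$ for all $i$, where $c_1>0$ depends only on $\varepsilon$. Since $|Z_i|\le1$, it follows that $\Re Z_i\le1-c_1^2/2$. We conclude by (3.1) and monotonicity in $q$. ∎

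## 4. The regime $q\le(1-\varepsilon)\kappa\log m$

We first show that $\log p_U$ nearly attains its extreme values on a prescribed short arc. The proof uses Kistler's multiscale second moment method [11], as in [1].

**Lemma 4.1.** *For each $\varepsilon\in(0,1)$ there is $\eta\in(0,\frac14)$ with the following property. Put $r=1-m^{\eta-1}$ and $H(\theta)=\log p_U(re^{i\theta})$. For any deterministic $|\omega|=1$ and any deterministic arc $I$ of length $m^{-\eta}$, with high probability,*
$$
\|H\|\le2L,\qquad\max_I\Re(\omega H)\ge(1-\tfrac\varepsilon2)L.
$$

*Proof.* The frequencies of $H$ above $m^2$ contribute $o(1)$ deterministically. Lemma 2.5(i) with $\gamma=2$ thus gives the first bound.

Take $\eta=1/(J+3)$, where $J$ is a large integer. For $1\le s\le J$, let
$$
X_s(\theta)=-\Re\Bigl(\omega\sum_{m^{(s+1)\eta}<j\le m^{(s+2)\eta}}\frac{\operatorname{Tr}U^j}je^{ij\theta}\Bigr).
$$
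The coefficients of the remainder $\Re(\omega H)-\sum_sX_s$ have $\sigma^2=2\eta L+O(1)$. By Lemma 2.5(i), its norm is at most $3\sqrt\eta L$ with high probability.

Put $t=(1-\eta)\eta L$. Choose $J$ so large that $Jt-3\sqrt\eta L\ge(1-\varepsilon/2)L$. Fix a nonzero smooth function $0\le\varphi\le1$ supported in $[0,1]$. It suffices to show that
$$
\mathcal Z=\int_I\prod_{s=1}^J\varphi(X_s(\theta)-t)\,d\theta
$$
is positive with high probability.

We compare with the model in which the variables $\operatorname{Tr}U^j/\sqrt j$ are independent standard complex Gaussians. By [5, Theorem 2.1], a mixed moment of the traces takes its Gaussian value whenever the total powers of $U$ and of $U^*$ are each at most $m$. Thus the moments of the vector $(X_s(\theta),X_s(\theta'))_{s\le J}$ are Gaussian up to order $m^\eta$.

Let $\nu$ be the largest even integer not exceeding $m^\eta$. By Taylor's formula, the two characteristic functions differ at $\xi$ by at most $2(C|\xi|^2L/\nu)^{\nu/2}$. For $|\xi|\le m^{\eta/4}$, this is smaller than every power of $m^{-1}$. Since $\hat\varphi$ decays rapidly, Fourier inversion shows that $\mathbb E\mathcal Z$ and $\mathbb E\mathcal Z^2$ differ from their Gaussian values by $O(m^{-A})$ for every $A$.

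In the Gaussian model the fields $X_s$ are independent, with variance $\eta L/2+O(1)$. Therefore
$$
\pi_s:=\mathbb E\varphi(X_s(\theta)-t)=m^{-(1-\eta)^2\eta+o(1)},\qquad\mathbb E\mathcal Z=|I|\prod_s\pi_s\ge m^{-2}.
$$
If $|\theta-\theta'|\ge Lm^{-(s+1)\eta}$, summation by parts bounds the covariance of $X_s(\theta)$ and $X_s(\theta')$ by $O(1/L)$. The bivariate Gaussian density then gives
$$
\mathbb E\bigl[\varphi(X_s(\theta)-t)\varphi(X_s(\theta')-t)\bigr]=(1+o(1))\pi_s^2.
$$
For any other pair, this expectation is at most $\pi_s$.

Classify the pairs in $I^2$ by the largest $s$ for which $|\theta-\theta'|<Lm^{-(s+1)\eta}$. Those with a given $s\ge1$ form a fraction at most $2Lm^{-s\eta}$ of $I^2$. Consequently,
$$
\frac{\mathbb E\mathcal Z^2}{(\mathbb E\mathcal Z)^2}\le1+o(1)+\sum_{s=1}^Jm^{-s\eta+(1-\eta)^2s\eta+o(1)}=1+o(1).
$$
The same estimate holds for $U$, and Chebyshev's inequality finishes the proof. ∎

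For the rest of this section, let $\delta=m^{-\eta/4}$. Let $T$ be any truncation of codimension $q\le\log_2m$, and put $\Gamma(\theta)=\log p_T(re^{i\theta})$. On the event $\|H\|\le2L$, Lemma 2.1 gives
$$
\Re\Gamma\ge\Re H-q\log2\ge-3L,\qquad|\Im\Gamma-\Im H|\le\frac{\pi q}2,\qquad\|\Im\Gamma\|\le5L.\tag{4.1}
$$
The events used below depend only on $U$, so the conclusions hold for all $T$ simultaneously.

### 4.1. Proof of Theorem 1 for $q\le(1-\varepsilon)\frac2\pi\log m$

Suppose that $\Re Z_i\le1-\delta$ for all $i$. For $|\theta|\le\delta^2$ we have $|1-re^{i\theta}Z_i|\ge\delta/2$, and hence $|\Gamma^{(\nu)}(\theta)|\le C_\nu m\delta^{-\nu}$ for each $\nu\ge1$.

Fix $\nu>4/\eta$. On $[-\delta^2,\delta^2]$, the function $\Im\Gamma$ is within $O(m\delta^\nu)=o(1)$ of a polynomial of degree less than $\nu$. By (4.1), this polynomial is $O(L)$ on that interval. By Markov's inequality for polynomials, its derivative is $O(L\delta^{-2})$. So $\Im\Gamma$ oscillates by $o(1)$ on the arc $I=[0,\delta^4]$, which has length $m^{-\eta}$.

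It follows from (4.1) that $\Im H$ oscillates on $I$ by at most
$$
\pi q+o(1)\le2(1-\varepsilon)L+o(1).
$$
Lemma 4.1 with $\omega=\pm i$ shows that, with high probability, this oscillation is at least $(2-\varepsilon)L$. This contradiction proves $R_q^*>1-m^{-\eta/4}$. ∎

### 4.2. Proof of Theorem 2 for $q\le(1-\varepsilon)\log_2m$

Divide the circle into equal arcs of length between $m^{-\eta}$ and $2m^{-\eta}$. Call an arc good if $\Re H$ reaches $(1-\varepsilon/2)L$ on it. By Lemma 4.1 and rotation invariance, the expected fraction of bad arcs tends to zero. Thus, with high probability, all but a fraction $o(1)$ are good.

Suppose that $|Z_i|\le1-\delta$ for all $i$. Since $\Gamma$ has only positive frequencies, (4.1) bounds its Fourier coefficients by $10L$. The $j$-th coefficient is also at most $m(1-\delta)^j/j$. Using the first bound for $j\le m^{\eta/3}$ and the second for larger $j$, we get $\|\Gamma'\|\lesssim Lm^{2\eta/3}$. Hence $\Gamma$ varies by $o(1)$ on each arc.

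By (4.1), $\Re\Gamma\ge\varepsilon L/2-o(1)$ on every good arc, while $\Re\Gamma\ge-3L$ everywhere. This is impossible, because $\Gamma$ has mean zero. Therefore $\rho_q^*>1-m^{-\eta/4}$. ∎

## 5. The case of fixed $q$

In this section the obstruction is a cluster of $q+1$ angles near $0$. Constants may depend on $q$, and $N(I)$ is the number of angles in an arc $I$.

Fix $y>0$ and put $\delta=y\delta_m$. Let $\mathcal E_y$ be the event that $N(I)\ge q+1$ for some closed arc $I\subset[-\sqrt\delta,\sqrt\delta]$ of length $\delta$.

**Lemma 5.1.** *There are positive constants $c,C,C_1$, independent of $y$, for which the following hold.*

(i) *$1-\exp(-cy^{\alpha+1/2})-o(1)\le\mathbb P(\mathcal E_y)\le Cy^{\alpha+1/2}+o(1)$.*

(ii) *With high probability, all arcs satisfy $N(I)=m|I|/2\pi+O(L)$, and all arcs of length at most $L^3\delta_m$ satisfy $N(I)\le C_1$.*

*Proof.* The angles form a determinantal process with kernel $\frac1{2\pi}\sum_{s<m}e^{is(\theta-\theta')}$. Fix $j$, and take divided differences in the rows and columns of the $j$-point correlation determinant. On an arc with $m|I|\to0$, this determinant equals
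$$
(c_j+o(1))\,m^{j^2}\prod_{a<a'}(\theta_a-\theta_{a'})^2.
$$
Here $c_j$ is a positive multiple of the Gram determinant of $1,t,\dots,t^{j-1}$ on $[0,1]$. The Bonferroni inequalities
$$
\mathbb E\tbinom{N(I)}j-j\,\mathbb E\tbinom{N(I)}{j+1}\le\mathbb P(N(I)\ge j)\le\mathbb E\tbinom{N(I)}j
$$
then give
$$
\mathbb P(N(I)\ge j)\asymp(m|I|)^{j^2}.\tag{5.1}
$$

Observe that $\delta^{-1/2}(m\delta)^{(q+1)^2}=y^{\alpha+1/2}$. A union bound over $O(\delta^{-1/2})$ overlapping arcs of length $2\delta$ gives the upper bound in (i).

For the lower bound, take $\lfloor\delta^{-1/2}\rfloor$ disjoint arcs of length $\delta$ in $[-\sqrt\delta,\sqrt\delta]$. Determinantal processes with Hermitian kernels are negatively associated [12]. So the probability that each arc contains at most $q$ angles is bounded by the product of the individual probabilities.

The first assertion of (ii) follows from (2.2). The second follows from (5.1) with a large fixed $j$ and a union bound, since $mL^3\delta_m=L^3m^{-1/(2\alpha+1)}$. ∎

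**Lemma 5.2.** *There are constants $A,a>0$, independent of $y$, such that the following hold for large $m$ on the event of Lemma 5.1(ii).*

(i) *If $\mathcal E_y$ occurs, then $1-R_q^*\le A\delta$.*

(ii) *If $\mathcal E_y$ does not occur, then $1-R_q^*\ge a\delta$.*

*Proof.* (i) Let $T$ be a truncation of codimension $q$, and put
$$
\mu(\theta)=\frac1{2\pi}\Bigl(q+\sum_{i=1}^n\frac{1-|Z_i|^2}{|1-e^{i\theta}Z_i|^2}\Bigr).
$$
Consider a closed arc $I$ on which $p_T\ne0$. There, $\Im\Lambda(e^{i\theta})$ jumps by $-\pi$ at each angle and has derivative $\pi\mu$ elsewhere. Lemma 2.1 therefore gives
$$
\Bigl|N(I)-\int_I\mu\Bigr|\le q.\tag{5.2}
$$

Let $I$ be an arc as in the definition of $\mathcal E_y$, with midpoint $\theta_*$. Suppose that $\Re Z_i<1-A\delta$ for all $i$, where $A\ge2$. Then
$$
|1-e^{i\theta_*}Z_i|\ge\cos\theta_*-\Re Z_i\ge(A-1)\delta.
$$
On the concentric arc $I'$ of length $(A-1)\delta$, it follows that $p_T\ne0$ and $\max\mu\le9\min\mu$. By (5.2), $\int_I\mu\ge1$ and $\int_{I'}\mu\le C_1+q$. Thus $A-1\le9(C_1+q)$, which is false if $A$ is chosen large.

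(ii) Distribute the eigenvalues with angles in $[-\sqrt\delta,\sqrt\delta]$ cyclically among $q$ classes. Angles in the same class are more than $\delta$ apart. Add to each class its own eigenvalue $u_0=-1+o(1)$.

Consider one class $u_0,u_1,\dots,u_s$. In the span of its eigenvectors, take a unit vector with squared coordinates $w=a\delta$ at $u_1,\dots,u_s$, and $w_0=1-sw=1-o(1)$ at $u_0$. The truncation to its orthogonal complement has $s$ eigenvalues. By Cramer's rule, they include the zeros of
$$
\frac{w_0}{z-u_0}+\sum_{j=1}^s\frac w{z-u_j}.\tag{5.3}
$$

Let $a\le1/12$, $1\le i\le s$ and $|z-u_i|\le3w$. At most $2C_1$ of the terms with $j\ne i$ come from angles within $L^3\delta_m$ of that of $u_i$. Each has modulus at most $2a$. By Lemma 5.1(ii) and a dyadic decomposition, the other terms with $j\ne i$ sum to
$$
O\Bigl(w\Bigl(mL+\frac{L}{L^3\delta_m}\Bigr)\Bigr)=o(1).
$$
For small $a$, the function (5.3) is therefore within $\frac1{10}$ of $\frac12+\frac w{z-u_i}$.

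The latter function has modulus at least $\frac16$ on the circle $|z-u_i+2w|=w$, with one zero and no pole inside. By Rouché's theorem, (5.3) has a zero in this disk, and its real part is at most $1-w$. The $s$ disks are disjoint, so they account for all eigenvalues of this truncation.

Doing this in every class deletes $q$ dimensions. The untouched eigenvalues have real parts at most $\cos\sqrt\delta\le1-a\delta$. ∎

### 5.1. Proof of Theorem 1 for fixed $q$

By Lemma 5.1(ii) and Lemma 5.2,
$$
1-\mathbb P(\mathcal E_{2x/a})-o(1)\le\mathbb P(1-R_q^*>x\delta_m)\le1-\mathbb P(\mathcal E_{x/A})+o(1).
$$
Lemma 5.1(i) now gives (1.2). This completes the proof of Theorem 1. ∎

**Remark 5.1 (The regimes and their obstructions).** All the lower bounds come from Lemma 2.1. Its bound on the imaginary part detects clusters of $q+1$ angles when $q$ is fixed, and it gives the constant $2/\pi$ when $q\asymp\log m$. Its bound on the real part gives the constant $1/\log2$. The argument for that constant needs a gap along the whole circle, which is why the two thresholds differ. We have not determined a limit law for fixed $q$, the exact exponents below the thresholds, or the value of $R_q^*$ above its threshold.
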